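# Oracle Inequalities of Ridge Regression with Unknown Support for High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract** The oracle ridge estimator is the ridge fit on the true variables. Its prediction risk is at most $\lambda_2\|\beta_0\|^2+\sigma^2\mathrm{tr}(H^2)/n$, where $H$ is its hat matrix, and under collinearity $\mathrm{tr}(H^2)$ can stay bounded while the number $k$ of true variables grows. For every design with $p$ covariates, we construct an estimator that knows neither the true variables nor $\lambda_2$ and attains this bound, up to a constant factor in the first term and a factor of order $\log^2p$ in the second. No term proportional to $k$ appears. We show that $\log^2p$ is the optimal order. The exact risk of the oracle ridge estimator cannot be matched in this way: its worst-case risk inflation is of order $\min\{k\log p,\ \log p+\sqrt{\kappa\log p}\}$, where $\kappa$ bounds the condition number of the true variables. Finally, every permutation invariant penalty, including the elastic net and the combinations of SCAD or MCP with ridge regression, can miss our bound by a polynomial factor.

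**Keywords** collinearity; high dimension; metric entropy; oracle inequality; ridge regression; risk inflation.

**MR(2010) Subject Classification** 62J07; 62J05; 62C20

## 1. Introduction

When a regression has very many covariates, some of them are usually strongly correlated. A standard example is a response driven by a biological pathway that is observed through many genes, each a noisy copy of the same signal. Variable selection handles the dimension $p$, at a cost of order $\sigma^2\log p/n$ in prediction error for each true variable [1]. Ridge regression [2] handles the correlation. If the set $J$ of the $k$ true variables is known, the ridge fit on $J$, with parameter $\lambda_2$ and hat matrix $H$, has prediction risk at most

$$\lambda_2\|\beta_0\|^2+\frac{\sigma^2}{n}\mathrm{tr}(H^2). \tag{1.1}$$

This fit is called the oracle ridge estimator. The second term of (1.1) is its exact variance, and it can be far smaller than $\sigma^2k/n$. The question is whether (1.1) can be kept when $J$ is unknown.

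Several methods were designed with this aim. The elastic net [3] adds a ridge term to the Lasso, and the same has been done for the SCAD [4] and the MCP [5], see [6]. Wang and Wang [7] considered a class of nonconvex penalties combined with ridge regression (NPR), and studied when the resulting estimator equals the oracle ridge estimator. Their conditions require well conditioned true variables with large coefficients, which excludes the example above. Moreover, equality with the oracle cannot survive arbitrary collinearity, because an irrelevant covariate may duplicate a true one. We therefore compare risks.

For arbitrary designs, the $\ell_0$ penalty and exponential weighting have risk of order $\sigma^2k\log p/n$ [8,9]. Aggregating all ridge fits on $k$ variables [10,11] adds the logarithm of their number, which is again of order $k\log(ep/k)$. Other bounds exploit correlation through the $\ell_1$ norm of $\beta_0$ [12] or through a cluster structure of the design [13]. To our knowledge, the closest general result follows by combining the $\ell_0$ oracle inequality with column sampling [14,15]. It gives (1.1) with $\mathrm{tr}(H)\log p$ in place of $\mathrm{tr}(H^2)$, see Lemma 3.2. However, $\mathrm{tr}(H)$ is not the variance. For $k$ standardized variables with pairwise correlation $1/2$ and $\lambda_2=\sqrt k/2$, we have $\mathrm{tr}(H^2)\leqslant2$ and $\mathrm{tr}(H)\geqslant\sqrt k-1$.

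In this paper, we construct for every design an estimator $\hat\beta$ such that, for all $\beta_0$,

$$\frac1nE\|\mathbf X(\hat\beta-\beta_0)\|^2\leqslant C\inf_{\lambda_2>0}\Big\{\lambda_2\|\beta_0\|^2+\frac{\sigma^2\log^2p}{n}\big(1+\mathrm{tr}(H^2)\big)\Big\}, \tag{1.2}$$

where $C$ is an absolute constant. There is no condition on the correlations, on $k$ or on the size of the coefficients. The estimator also competes with an oracle that uses a separate ridge parameter for each variable. We then show that $\log^2p$ cannot be reduced, that the first term cannot be replaced by the exact squared bias, and that the NPR estimator does not satisfy (1.2) for any tuning.

The main step is a bound on the metric entropy of all signals that some ridge fit of small variance can estimate. Its proof reweights a family of supports until pairs of variables are nearly independent. This idea comes from pinning and correlation rounding [16–18], and the inequality that we obtain is a form of entropic independence [19].

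Section 2 proves the entropy bound and the oracle inequality. Section 3 contains the lower bounds for all estimators and the risk inflation of the exact oracle. Section 4 compares our estimator with the usual penalized methods, and Section 5 discusses limitations.

## 2. Theoretical properties

We observe

$$Y=\mu+\varepsilon\in\mathbb R^n,\qquad \mu=\mathbf X\beta_0,$$

where $\mathbf X=(X_1,\ldots,X_p)$ is a fixed matrix and $p\geqslant3$. Let $J=\{j:\beta_{0j}\ne0\}$. For $T\subset\{1,\ldots,p\}$, let $V_T$ be the span of $\{X_j:j\in T\}$ and let $P_T$ be the orthogonal projection onto $V_T$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

For weights $w\in[0,\infty)^p$, define

$$K_w=\sum_{j=1}^pw_jX_jX_j^T,\qquad H_w=K_w(I+K_w)^{-1},\qquad \|b\|_w^2=\sum_{j=1}^p\frac{b_j^2}{w_j},$$

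with $0/0=0$ and $x/0=\infty$ for $x>0$. The minimizer of $\|Y-\mathbf Xb\|^2+\|b\|_w^2$ has fitted values $H_wY$. The oracle ridge estimator corresponds to $w_j=I(j\in J)/(n\lambda_2)$, and for this choice we write $H=H_w$. If the errors are centered and uncorrelated with variance $\sigma^2$, then

$$E\|H_wY-\mu\|^2=\mu^T(I-H_w)^2\mu+\sigma^2\mathrm{tr}(H_w^2).$$

The bound (1.1) follows from

$$\mu^T(I-H_w)^2\mu\leqslant\mu^T(I-H_w)\mu=\min_b\big\{\|\mu-\mathbf Xb\|^2+\|b\|_w^2\big\}. \tag{2.1}$$

We use the following conditions.

(A1) $E\exp(u^T\varepsilon)\leqslant\exp(\sigma^2\|u\|^2/2)$ for all $u\in\mathbb R^n$, where $\sigma>0$ is known.

(A2) $\varepsilon\sim N(0,\sigma^2I)$.

Condition (A1) is the only assumption in the upper bounds, and it allows dependent errors. Condition (A2) is a special case, used in the lower bounds.

### 2.1. Metric entropy of the ridge classes

We first work with a finite set $\mathcal I$ of at most $N$ indices, where $N\geqslant3$. Each $i\in\mathcal I$ has a weight $\ell_i>0$, and we put $\ell(S)=\sum_{i\in S}\ell_i$. Fix $R\geqslant1$ and let $\Lambda=48\log N$. Two lemmas prepare the proof of Theorem 2.3.

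**Lemma 2.1** *Let $\mathcal F$ be a nonempty family of subsets of $\mathcal I$, each with $\ell(S)\leqslant R$. There is a random set $S\in\mathcal F$ that takes each value with probability at most $(eN)^{\Lambda R}/|\mathcal F|$ and has the following properties. Put*

$$q_i=\Pr(i\in S),\qquad q_{ij}=\Pr(i\in S,\ j\in S),\qquad B_i=\{j:q_{ij}>4q_iq_j\}.$$

*Then*

$$\sum_{i,j}\ell_i\ell_j\big(\sqrt{q_{ij}}-\sqrt{q_iq_j}\big)^2\leqslant\frac R{24}, \tag{2.2}$$

$$\Pr\big(i\in S,\ \ell(S\cap B_i)>1/4\big)\leqslant N^{-4}\quad\text{for every } i. \tag{2.3}$$

**Proof** Discard the indices that belong to no member of $\mathcal F$, so that $\ell_i\leqslant R$ for all $i$. For $\theta\in[0,\infty)^{\mathcal I}$, let

$$Z(\theta)=\sum_{S\in\mathcal F}\prod_{i\in S}\theta_i^{\Lambda\ell_i},\qquad \Psi(\theta)=Z(\theta)\exp\Big(-\Lambda\sum_i\ell_i\theta_i\Big).$$

The function $\Psi$ is continuous and vanishes at infinity, so it has a maximizer $\theta$. Comparison with the vector whose entries all equal $1/N$ gives

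$$Z(\theta)\geqslant\Psi(\theta)\geqslant|\mathcal F|(eN)^{-\Lambda R}. \tag{2.4}$$

Give $S\in\mathcal F$ the probability $\prod_{i\in S}\theta_i^{\Lambda\ell_i}/Z(\theta)$. For any real numbers $f_j$, the value of $\Psi$ at $(\theta_je^{f_j})_j$ is at most $\Psi(\theta)$. This means that

$$E\exp\Big(\Lambda\sum_{j\in S}\ell_jf_j\Big)\leqslant\exp\Big(\Lambda\sum_j\ell_j\theta_j(e^{f_j}-1)\Big). \tag{2.5}$$

The two sides are equal at $f=0$, so their gradients agree there. Hence $\theta_j=q_j\leqslant1$. Together with (2.4), this gives the bound on the probability of each value.

Fix $i$ with $q_i>0$ and write $q_{j|i}=q_{ij}/q_i$. Restrict the expectation in (2.5) to the event $i\in S$ and apply Jensen's inequality. We obtain

$$\sum_j\ell_j\big\{f_jq_{j|i}-q_j(e^{f_j}-1)\big\}\leqslant\frac{\log(1/q_i)}\Lambda .$$

For $x\geqslant0$ and $y>0$,

$$\sup_f\{fx-y(e^f-1)\}=x\log(x/y)-x+y\geqslant(\sqrt x-\sqrt y)^2.$$

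Also, $q_j=0$ implies $q_{j|i}=0$. Therefore

$$\sum_j\ell_j\big(\sqrt{q_{j|i}}-\sqrt{q_j}\big)^2\leqslant\frac{\log(1/q_i)}\Lambda. \tag{2.6}$$

Multiply (2.6) by $\ell_iq_i$ and sum over $i$. We have $q\log(1/q)\leqslant q\log N+1/N$ and $\sum_i\ell_iq_i=E\ell(S)\leqslant R$. The resulting right side is thus at most $(R\log N+R)/\Lambda\leqslant R/24$, which proves (2.2).

For $j\in B_i$, we have $(\sqrt{q_{j|i}}-\sqrt{q_j})^2\geqslant q_j$. So (2.6) gives $\Lambda\sum_{j\in B_i}\ell_jq_j\leqslant\log(1/q_i)$. Taking $f_j=I(j\in B_i)$ in (2.5), we get

$$E\exp\{\Lambda\ell(S\cap B_i)\}\leqslant q_i^{-2}.$$

By Markov's inequality, the probability in (2.3) is at most

$$\min\{q_i,\ q_i^{-2}e^{-\Lambda/4}\}\leqslant e^{-\Lambda/12}=N^{-4}.$$

If $q_i=0$, then (2.3) is trivial. □

Suppose now that each $i\in\mathcal I$ also carries a vector $a_i\in\mathbb R^n$ and a number $t_i$, with

$$\|a_i\|^2\leqslant N,\qquad t_i^2\leqslant\ell_i.$$

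For $S\subset\mathcal I$, let $A_S$ be the matrix with columns $a_i$, $i\in S$, and let $\mu_S=\sum_{i\in S}t_ia_i$. We call $S$ *admissible* if $\ell(S)\leqslant R$ and there is an orthogonal projection $\Pi$ on $\mathbb R^S$ such that

$$\Pi_{ii}\leqslant\ell_i\ \ (i\in S),\qquad \|A_S(I-\Pi)A_S^T\|_F^2\leqslant R. \tag{2.7}$$

In the application, $\Pi$ picks out the few large singular values of $A_S$, and the second inequality controls the remaining ones.

**Lemma 2.2** *Let $\mathcal F$ be a family of admissible sets whose vectors $\mu_S$ are pairwise more than $12\sqrt R$ apart. Then $|\mathcal F|\leqslant\exp(CR\log^2N)$.*

**Proof** We may assume that $\mathcal F$ is nonempty. Let $S$ be the random set of Lemma 2.1, and let $\Pi$ be its projection in (2.7). Define the nonrandom quantities

$$\bar K=\sum_iq_ia_ia_i^T,\qquad M=I+\bar K,\qquad \bar H=\bar KM^{-1},\qquad g_{ij}=a_i^TM^{-1}a_j .$$

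Put $A=M^{-1/2}A_S$ and $G=A^TA=(g_{ij})_{i,j\in S}$. Define $x,y\geqslant0$ by

$$x^2=E\|G\|_F^2=\sum_{i,j}q_{ij}g_{ij}^2,\qquad y^2=\mathrm{tr}(\bar H^2)=\sum_{i,j}q_iq_jg_{ij}^2 .$$

Since $M\succeq I$, we have $|g_{ij}|\leqslant N$. Also, by (2.7),

$$\|A(I-\Pi)A^T\|_F\leqslant\sqrt R,\qquad \|\Pi\|_F^2=\mathrm{tr}\,\Pi\leqslant R. \tag{2.8}$$

We first bound $x$ in terms of $y$, by splitting the entries of $G$ into three groups.

The entries with $j\notin B_i$ contribute at most $4y^2$ to $x^2$.

The rows $i$ with $\ell(S\cap B_i)>1/4$ contribute at most 1. Indeed, each row has squared norm at most $N^3$, there are at most $N$ indices $i$, and (2.3) applies.

It remains to treat the entries $j\in S\cap B_i$ of a row with $\ell(S\cap B_i)\leqslant1/4$. Write this row as a vector $g\in\mathbb R^S$. By the Cauchy–Schwarz inequality, $(\Pi g)_j^2\leqslant\Pi_{jj}\|g\|^2\leqslant\ell_j\|g\|^2$. Hence

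$$\sum_{j\in S\cap B_i}g_{ij}^2\leqslant2\sum_{j\in S\cap B_i}(\Pi g)_j^2+2\|(I-\Pi)g\|^2\leqslant\frac12\|g\|^2+2\|(I-\Pi)g\|^2 .$$

The sum of $\|(I-\Pi)g\|^2$ over all rows is

$$\|G(I-\Pi)\|_F^2=\mathrm{tr}\{A(I-\Pi)A^T\,AA^T\}\leqslant\sqrt R\,\|G\|_F,$$

by (2.8). Adding the three groups, we obtain

$$x^2\leqslant4y^2+1+\frac12x^2+2\sqrt R\,x. \tag{2.9}$$

We next bound $y$ in terms of $x$. Since $E(AA^T)=\bar H$ and $0\preceq\bar H\preceq I$, (2.8) gives

$$\begin{aligned}y^2&=E\,\mathrm{tr}(\bar HA\Pi A^T)+E\,\mathrm{tr}\{\bar HA(I-\Pi)A^T\}\\&\leqslant E\,\mathrm{tr}(\Pi G)+\sqrt R\,y\leqslant\sqrt R\,x+\sqrt R\,y .\end{aligned}$$

Thus $y^2\leqslant2\sqrt R\,x+R$. Substituting into (2.9) yields $x^2\leqslant20\sqrt R\,x+10R$. Consequently

$$x\leqslant21\sqrt R,\qquad y^2\leqslant43R. \tag{2.10}$$

Let $\bar\mu=E\mu_S$. By the Cauchy–Schwarz inequality, the bound $t_i^2\leqslant\ell_i$, (2.2) and (2.10),

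$$\begin{aligned}E\|M^{-1/2}(\mu_S-\bar\mu)\|^2&=\sum_{i,j}(q_{ij}-q_iq_j)t_it_jg_{ij}\\&\leqslant\Big\{\sum_{i,j}\ell_i\ell_j\big(\sqrt{q_{ij}}-\sqrt{q_iq_j}\big)^2\Big\}^{1/2}\Big\{\sum_{i,j}\big(\sqrt{q_{ij}}+\sqrt{q_iq_j}\big)^2g_{ij}^2\Big\}^{1/2}\\&\leqslant\sqrt{R/24}\,(x+y)\leqslant6R .\end{aligned}$$

Let $V$ be spanned by the eigenvectors of $\bar K$ with eigenvalues greater than 1. Then $\dim V\leqslant4y^2\leqslant172R$, and $M\preceq2I$ on $V^\perp$. Therefore

$$E\,\mathrm{dist}^2(\mu_S,\ \bar\mu+V)\leqslant12R.$$

With probability at least $1/2$, the vector $\mu_S$ is thus within $5\sqrt R$ of $\bar\mu+V$.

Every admissible set has $\|\mu_S\|\leqslant N\sqrt R$. The ball of radius $2N\sqrt R$ in $V$ has a $\sqrt R$-net with at most $(5N)^{172R}$ points. So at most $(5N)^{172R}$ balls of radius $6\sqrt R$ together contain $\mu_S$ with probability at least $1/2$. By the separation assumption, each ball contains the vector of at most one member of $\mathcal F$. Lemma 2.1 now gives

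$$\frac12\leqslant(5N)^{172R}\,\frac{(eN)^{\Lambda R}}{|\mathcal F|},$$

and the lemma follows. □

**Theorem 2.3** *For every design, every integer $1\leqslant r\leqslant p$ and every $T\subset\{1,\ldots,p\}$, there is a subset $\mathcal N(T,r)$ of the column space of $\mathbf X$, with at most $\exp(Cr\log^2p)$ points, such that the following holds. If $\mathrm{tr}(H_w^2)\leqslant r$ and $\|b\|_w^2\leqslant r$, then*

$$\mathrm{dist}(\mathbf Xb,\ z+V_T)\leqslant32\sqrt r$$

*for some $T$ with $|T|\leqslant4r$ and some $z\in\mathcal N(T,r)$.*

**Proof** We first define the sets. Given $T$, let $u_j$ be the unit vector in the direction of $(I-P_T)X_j$, with $u_j=0$ if this vector vanishes. Let $\mathcal I$ consist of all quadruples $i=(j,s,t,\ell)$ with $1\leqslant j\leqslant p$ and

$$s\in p^{-2}\mathbb Z\cap[0,\sqrt p],\quad t\in p^{-2}\mathbb Z\cap[-\sqrt p,\sqrt p],\quad \ell\in p^{-1}\mathbb Z\cap(0,p+2],\quad \ell\geqslant t^2 .$$

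Set $a_i=su_j$, $t_i=t$ and $\ell_i=\ell$. We may take $N=p^{11}$, and we put $R=6r$. Let $\mathcal N(T,r)$ be a maximal subset of $\{\mu_S:S\text{ admissible}\}$ with pairwise distances greater than $12\sqrt R$. Lemma 2.2 bounds its size. By maximality, every $\mu_S$ with $S$ admissible is within $12\sqrt{6r}$ of it.

Now take $w$ and $b$ as in the statement. The eigenvalues $\gamma_1,\ldots,\gamma_n$ of $K_w$ satisfy

$$\sum_m\min(\gamma_m,1)^2\leqslant4\,\mathrm{tr}(H_w^2)\leqslant4r. \tag{2.11}$$

We choose $T$ by the maximal volume principle, as in [20]. Let $D_T$ be the Gram determinant of the vectors $\sqrt{w_j}X_j$, $j\in T$, with $D_\emptyset=1$. Let $T$ maximize $D_T/p^{|T|}$. Comparing $T$ with $T\cup\{j\}$ shows that

$$s_j:=\sqrt{w_j}\,\|(I-P_T)X_j\|\leqslant\sqrt p\quad\text{for all }j.$$

Comparing $T$ with $T\setminus\{j\}$ shows that each diagonal entry $D_{T\setminus\{j\}}/D_T$ of the inverse Gram matrix is at most $1/p$. This inverse has trace at most 1, so all eigenvalues of the Gram matrix are at least 1. Hence $K_w$ has at least $|T|$ eigenvalues in $[1,\infty)$, and (2.11) gives $|T|\leqslant4r$.

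Put $t_j=b_j/\sqrt{w_j}$. Then $\sum_jt_j^2\leqslant r\leqslant p$ and $(I-P_T)\mathbf Xb=\sum_jt_js_ju_j$. Round $s_j$ and $t_j$ towards zero to multiples $s_j'$ and $t_j'$ of $p^{-2}$. This changes $\sum_jt_js_ju_j$ by at most

$$p^{-2}\sum_j(|t_j|+s_j)\leqslant2 .$$

Let $A$ have columns $s_j'u_j$, $1\leqslant j\leqslant p$. Since $AA^T\preceq(I-P_T)K_w(I-P_T)$, the ordered eigenvalues of $AA^T$ do not exceed those of $K_w$. Let $\Pi$ be the spectral projection of $A^TA$ for the interval $[1,\infty)$. By (2.11),

$$\mathrm{tr}\,\Pi+\|A(I-\Pi)A^T\|_F^2\leqslant4r .$$

Let $\ell_j$ be the smallest multiple of $1/p$ that exceeds $\Pi_{jj}+t_j'^2$. Then $\ell_j\leqslant p+2$ and $\sum_j\ell_j\leqslant4r+r+1\leqslant R$. So $S=\{(j,s_j',t_j',\ell_j):1\leqslant j\leqslant p\}$ is admissible. It follows that $(I-P_T)\mathbf Xb$ is within $12\sqrt{6r}+2\leqslant32\sqrt r$ of $\mathcal N(T,r)$. □

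### 2.2. Oracle inequality for the ridge sieve estimator

We select among two kinds of affine models $F$, each with a complexity $\Delta_F$.

(a) $F=V_T$, where $T\subset\{1,\ldots,p\}$. Here $\Delta_F=2|T|\log p+2$.

(b) $F=\sigma\sqrt m\,z+V_T$, where $m\geqslant1$ and $1\leqslant r\leqslant p$ are integers, $|T|\leqslant4r$ and $z\in\mathcal N(T,r)$. Here $\Delta_F=C_1r\log^2p+m$.

There are at most $(p+1)^{4r}$ sets $T$ with $|T|\leqslant 4r$. By Theorem 2.3, we can therefore fix the absolute constant $C_1$ so that

$$\dim F+1\leqslant\Delta_F\ \text{ for all }F,\qquad \sum_Fe^{-\Delta_F}\leqslant1. \tag{2.12}$$

The *ridge sieve estimator* $\hat\beta$ is a minimizer of

$$Q(\beta)=\|Y-\mathbf X\beta\|^2+16\sigma^2\min\{\Delta_F:\mathbf X\beta\in F\}. \tag{2.13}$$

It exists because only finitely many models have complexity below any given level. Ties between models are broken in a fixed order. The penalty in (2.13) depends only on $\mathbf X$ and $\sigma$.

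**Theorem 2.4** *Assume* (A1). *For every design and every mean vector $\mu\in\mathbb R^n$,*

$$E\|\mathbf X\hat\beta-\mu\|^2\leqslant C\inf_{w\in[0,\infty)^p}\Big\{\mu^T(I-H_w)\mu+\sigma^2\big(1+\mathrm{tr}(H_w^2)\big)\log^2p\Big\}, \tag{2.14}$$

$$E\|\mathbf X\hat\beta-\mu\|^2\leqslant C\min_T\big\{\|(I-P_T)\mu\|^2+\sigma^2(1+|T|\log p)\big\}. \tag{2.15}$$

*For each $s>0$, both bounds also hold for $\|\mathbf X\hat\beta-\mu\|^2$ with probability at least $1-e^{-s}$, after $32\sigma^2s$ is added to their right sides.*

**Proof** We begin with the usual model selection argument, see [21]. Let $U_F$ be the orthogonal projection onto the linear span of $F-\mu$. Its rank is at most $\Delta_F$. Let $g$ be a standard normal vector independent of $\varepsilon$. By (A1),

$$E\exp\frac{\|U_F\varepsilon\|^2}{4\sigma^2}=E\exp\frac{g^TU_F\varepsilon}{\sqrt2\sigma}\leqslant E\exp\frac{\|U_Fg\|^2}4\leqslant2^{\Delta_F/2}.$$

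Put $\xi=\sup_F(\|U_F\varepsilon\|^2-8\sigma^2\Delta_F)$. By (2.12), $E\exp\{\xi/(4\sigma^2)\}\leqslant1$. Hence $E\xi\leqslant0$ and $\Pr(\xi>4\sigma^2s)\leqslant e^{-s}$. For every model $F$ and every $f\in F$,

$$2|\varepsilon^T(f-\mu)|\leqslant\frac12\|f-\mu\|^2+16\sigma^2\Delta_F+2\xi .$$

Expand the squares in $Q(\hat\beta)\leqslant\|Y-f\|^2+16\sigma^2\Delta_F$, and apply this inequality to $f$ and to $\mathbf X\hat\beta$. We obtain

$$\|\mathbf X\hat\beta-\mu\|^2\leqslant3\,\mathrm{dist}^2(\mu,F)+64\sigma^2\Delta_F+8\xi\quad\text{for all }F. \tag{2.16}$$

The models (a) give (2.15).

For (2.14), fix $w$ and let $b$ attain the minimum in (2.1). Put

$$r=\max\{1,\lceil\mathrm{tr}(H_w^2)\rceil\}\leqslant p,\qquad m=\max\{1,\lceil\|b\|_w^2/(\sigma^2r)\rceil\}.$$

Apply Theorem 2.3 to $b/(\sigma\sqrt m)$. It gives a model $F$ of type (b), with parameters $m$ and $r$, such that $\mathrm{dist}(\mathbf Xb,F)\leqslant32\sigma\sqrt{mr}$. Since $\sigma^2m\leqslant\sigma^2mr\leqslant\|b\|_w^2+\sigma^2r$,

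$$\mathrm{dist}^2(\mu,F)+\sigma^2\Delta_F\leqslant C\big(\|\mu-\mathbf Xb\|^2+\|b\|_w^2+\sigma^2r\log^2p\big).$$

Now (2.16) and (2.1) complete the proof. □

The next corollary states the result in terms of the true variables.

**Corollary 2.5** *Assume* (A1). *Then* (1.2) *holds for every design and every $\beta_0$. Let $\tau_1\geqslant\tau_2\geqslant\cdots$ be the eigenvalues of $n^{-1}\mathbf X_J^T\mathbf X_J$. For every integer $d\geqslant0$,*

$$\frac1nE\|\mathbf X(\hat\beta-\beta_0)\|^2\leqslant C\Big\{\frac{\sigma^2(d+1)\log^2p}n+\|\beta_0\|^{4/3}\Big(\frac{\sigma^2\log^2p}n\sum_{i>d}\tau_i^2\Big)^{1/3}\Big\}.$$

**Proof** Take $w_j=I(j\in J)/(n\lambda_2)$ in (2.14) and $b=\beta_0$ in (2.1). This gives (1.2). Then use $\mathrm{tr}(H^2)\leqslant d+\lambda_2^{-2}\sum_{i>d}\tau_i^2$ and optimize over $\lambda_2$. □

**Remark 2.6** When the true variables are noisy measurements of $d$ latent factors, Corollary 2.5 charges for the $d$ factors and for the spectrum of the measurement noise. The irrelevant covariates enter only through $\log p$, however they are correlated with the true ones.

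**Remark 2.7** A positive semidefinite $n\times n$ matrix is a sum of at most $n$ such matrices of rank one. Hence (2.14) also gives an oracle inequality for kernel ridge regression over all nonnegative combinations of $m$ given kernels, with $p=\max(mn,3)$.

## 3. Optimality of the oracle inequality

In this section, we show that neither term of (1.2) can be brought down to the corresponding term of the exact oracle risk. All designs constructed here and in Section 4 have columns of equal length. Multiplying them by a common factor, and rescaling $\beta_0$ and $\lambda_2$, leaves $\mu$, $H$ and $n\lambda_2\|\beta_0\|^2$ unchanged. So these designs can be standardized to $\|X_j\|^2=n$. In the proofs we write $\lambda=n\lambda_2$ and $L=\log p$.

We use Fano's inequality in the following form, which follows from [22, Theorem 2.5]. Assume (A2), and suppose that $m\geqslant3$ mean vectors have pairwise distances in $[\delta,20\delta]$, where $\delta^2\leqslant c_0\sigma^2\log m$. Then every estimator has mean squared error at least $c_0\delta^2$ at one of them.

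### 3.1. Necessity of the squared logarithm

The risk inflation relative to the oracle least squares estimator is of order at most $\log p$ [1]. The next theorem shows that, in (1.2), a second logarithm is unavoidable.

**Theorem 3.1** *Assume* (A2) *and fix $A\geqslant1$. Let $p$ be sufficiently large, depending on $A$, and let $n\geqslant\log^2p$. There is a standardized design with the following property. For every estimator $\tilde\mu$, there are $\beta_0$ and $\lambda_2>0$ such that $\mathrm{tr}(H^2)\leqslant2$ and*

$$E\|\tilde\mu-\mathbf X\beta_0\|^2\geqslant An\lambda_2\|\beta_0\|^2+\frac c{A^2}\sigma^2\log^2p .$$

**Proof** In dimension $D$, conditioning a normal vector on an event of probability $\exp\{-O(\sqrt D)\}$ can bring its second moment close to rank one in Frobenius norm. A general form of this phenomenon appears in [23]. We use it with $D=\lfloor\eta^2L^2\rfloor$, where $\eta\in(0,1]$ is chosen below.

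Let $g_1,\ldots,g_p$ be independent $N(0,I_D)$ vectors. Fix a set of at least $e^{cD}$ unit vectors in $\mathbb R^D$ with pairwise distances at least $1/2$. For each such vector $u$, let $J_u$ consist of the first $D$ indices with $u^Tg_j\in[\sqrt L,2\sqrt L]$. Call $u$ good if $J_u$ exists and the matrix with columns $(I-uu^T)g_j$, $j\in J_u$, has operator norm at most $3\sqrt D$ and all column norms at least $\sqrt D/2$.

Each index meets the selection rule with probability $p^{-1/2+o(1)}$, so $J_u$ exists with probability tending to one. Given the selection, the matrix above is a standard normal matrix on $u^\perp$. The standard tail bounds for its norm and its column norms [24] show that $u$ is good with probability tending to one. Fix a realization in which at least half of the vectors $u$ are good.

Put $X_j=\nu_jg_j$ with $\nu_j=\sqrt D/\|g_j\|$, and embed $\mathbb R^D$ in $\mathbb R^n$. For a good $u$ and $j\in J_u$, we have $D/4\leqslant\|g_j\|^2\leqslant9D+4L\leqslant16D$ when $p$ is large. Hence $1/4\leqslant\nu_j\leqslant2$. For $\tau>0$, define

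$$\beta_j^u=\frac{\tau\,I(j\in J_u)}{D\sqrt L\,\nu_j}.$$

Then $\mathbf X\beta^u=\tau(\zeta_uu+e_u)$, where $1\leqslant\zeta_u\leqslant2$ and $\|e_u\|\leqslant3/\sqrt L$. Projection onto the unit ball is a contraction, so $\|\zeta_uu-\zeta_{u'}u'\|\geqslant\|u-u'\|$. For large $p$, the means $\mathbf X\beta^u$ therefore have pairwise distances in $[\tau/4,5\tau]$. Take $\tau^2=c_1\sigma^2D$ with $c_1$ small. By Fano's inequality, every estimator has risk at least $c_2\tau^2$ at some $\beta_0=\beta^u$.

For this $\beta_0$, all eigenvalues of $\mathbf X_J\mathbf X_J^T$ except the largest are at most $\|(I-uu^T)\mathbf X_J\|^2\leqslant36D$. With $\lambda=36D^{3/2}$, we get $\mathrm{tr}(H^2)\leqslant2$ and

$$\lambda\|\beta_0\|^2\leqslant36D^{3/2}\cdot\frac{16\tau^2}{DL}\leqslant576\,\eta\tau^2 .$$

Choose $\eta=\min(1,c_2/1152)/A$. The risk then exceeds $A\lambda\|\beta_0\|^2$ by at least $c_2\tau^2/2\geqslant c\sigma^2L^2/A^2$. □

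### 3.2. Risk inflation relative to the exact oracle risk

For $1\leqslant\alpha\leqslant2$, define

$$\mathcal R_\alpha(\beta_0)=\sigma^2+\inf_{\lambda_2>0}\big\{\mu^T(I-H)^\alpha\mu+\sigma^2\mathrm{tr}(H^2)\big\}.$$

Under (A2), $\mathcal R_2-\sigma^2$ is the exact risk of the optimally tuned oracle ridge estimator. By Theorem 2.4, $\mathcal R_1$ is attained within a factor $C\log^2p$ on every design. We now determine the price of $\mathcal R_2$, and show that no exponent $\alpha>1$ has a logarithmic price. Let $\kappa(J)$ be the ratio of the largest to the smallest nonzero eigenvalue of $\mathbf X_J^T\mathbf X_J$.

We need a known property of determinantal sampling [15], and include its short proof.

**Lemma 3.2** *For all $w\in[0,\infty)^p$, $f\in\mathbb R^n$ and $a\geqslant0$, there is a set $T$ with*

$$\|(I-P_T)f\|^2+a|T|\leqslant f^T(I-H_w)f+a\,\mathrm{tr}(H_w).$$

**Proof** With $D_T$ as in the proof of Theorem 2.3, we have $\det(I+sK_w)=\sum_Ts^{|T|}D_T$. Draw $T$ with probability $D_T/\det(I+K_w)$. Differentiation at $s=1$ gives $E|T|=\mathrm{tr}(H_w)$. Adjoining $f$ as one more column gives

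$$\det(I+K_w+ff^T)=\sum_TD_T\big(1+\|(I-P_T)f\|^2\big).$$

The left side equals $\det(I+K_w)\{1+f^T(I-H_w)f\}$. Hence $E\|(I-P_T)f\|^2=f^T(I-H_w)f$, and some $T$ is at least as good as the average. □

**Theorem 3.3** *For $k\geqslant1$ and $\kappa\geqslant1$, put $\varphi=\min\{k\log p,\ \log p+\sqrt{\kappa\log p}\}$.*

(i) *Assume* (A1). *For every design and every $\beta_0\ne0$ with $|J|\leqslant k$ and $\kappa(J)\leqslant\kappa$,*

$$E\|\mathbf X(\hat\beta-\beta_0)\|^2\leqslant C\varphi\,\mathcal R_2(\beta_0).$$

(ii) *Assume* (A2), *$\kappa\geqslant8$, $p\geqslant\max(k^2,C)$ and $n\geqslant Ck\log p$. There is a standardized design, with $\kappa(T)\leqslant\kappa$ whenever $1\leqslant|T|\leqslant k$, on which every estimator $\tilde\mu$ has*

$$E\|\tilde\mu-\mathbf X\beta_0\|^2\geqslant c\varphi\,\mathcal R_2(\beta_0)$$

*for some $\beta_0$ with $|J|=k$.*

(iii) *Let $1<\alpha\leqslant2$. If $\kappa$ is sufficiently large, depending on $\alpha$, $k$ and $p$, then the right side in* (ii) *can be replaced by $ck\log p\cdot\mathcal R_\alpha(\beta_0)$.*

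**Proof** (i) Taking $T=J$ in (2.15) gives the factor $k\log p$.

For the other factor, fix $\lambda>0$. Let $K=\mathbf X_J\mathbf X_J^T/\lambda$ have nonzero eigenvalues $\gamma_1\geqslant\cdots\geqslant\gamma_m$. Put $h=(I-H)\mu$ and $v=\mathrm{tr}(H^2)$, so that $\mu=h+Kh$. Separate the eigenvalues above and below 1 and use (2.11). For every $s>0$, this gives

$$\sum_i\frac{\gamma_i}{\gamma_i+s}\leqslant4v+\frac1s\sum_{\gamma_i\leqslant1}\frac{\gamma_i^2}{\gamma_m}\leqslant4v+\frac{4v}{s\gamma_m}.$$

Apply Lemma 3.2 with $K_w=K/s$, $f=Kh$ and $a=\sigma^2L$. We obtain a set $T$ with

$$\|(I-P_T)Kh\|^2+\sigma^2L|T|\leqslant s\gamma_1\|h\|^2+4\sigma^2Lv+\frac{4\sigma^2Lv}{s\gamma_m}.$$

For $s=\sqrt{L/(\gamma_1\gamma_m)}$, the right side is at most $4(L+\sqrt{\kappa L})(\|h\|^2+\sigma^2v)$. Moreover,

$$\|(I-P_T)\mu\|^2\leqslant2\|h\|^2+2\|(I-P_T)Kh\|^2.$$

Now use (2.15) and take the infimum over $\lambda$.

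(ii) Since $n\geqslant Ck\log p$, the restricted isometry property of random sign matrices [25] provides unit vectors $e_1,\ldots,e_p$, all orthogonal to a unit vector $z\in\mathbb R^n$, such that

$$\frac12\|b\|^2\leqslant\Big\|\sum_jb_je_j\Big\|^2\leqslant2\|b\|^2$$

whenever $b$ has at most $2k$ nonzero entries. Put $X_j=\rho z+e_j$ with $\rho^2=\kappa/(4k)$. The Gram matrix of at most $k$ columns has eigenvalues in $[1/2,\kappa/4+2]$, and all but the largest are at most 2. In particular, its condition number is at most $\kappa$.

By the Varshamov–Gilbert bound [21, Lemma 4.10], there are at least $e^{ckL}$ sets $J$ of size $k$ whose pairwise symmetric differences have at least $k/2$ elements. For each of them, take $\beta_{0j}=\tau I(j\in J)$, where $\tau^2=c_3\sigma^2L$. The corresponding means have the same component along $z$, and their pairwise squared distances lie in $[k\tau^2/4,4k\tau^2]$. For small $c_3$, Fano's inequality shows that at one of them

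$$E\|\tilde\mu-\mathbf X\beta_0\|^2\geqslant c\sigma^2kL. \tag{3.1}$$

Now $\mu=\mathbf X_J\mathbf X_J^T(\tau z/\rho)$, so $(I-H)\mu=\lambda H(\tau z/\rho)$. Hence

$$\mu^T(I-H)^2\mu\leqslant\frac{4\lambda^2k\tau^2}\kappa,\qquad \mathrm{tr}(H^2)\leqslant\min\Big\{k,\ 1+\frac{4k}{\lambda^2}\Big\}. \tag{3.2}$$

Letting $\lambda\to0$, or choosing $\lambda^4=\kappa\sigma^2/\tau^2$, we get

$$\mathcal R_2(\beta_0)\leqslant\min\big\{(k+1)\sigma^2,\ 2\sigma^2+8k\sigma\tau/\sqrt\kappa\big\}.$$

By (3.1), the ratio of the risk to $\mathcal R_2(\beta_0)$ is at least a constant multiple of $\max\{L,\min(kL,\sqrt{\kappa L})\}$, which is at least $\varphi/2$.

(iii) Take $\lambda=\sqrt k$, so that $\mathrm{tr}(H^2)\leqslant5$. By Hölder's inequality, (2.1) and (3.2),

$$\mu^T(I-H)^\alpha\mu\leqslant(\lambda k\tau^2)^{2-\alpha}(4\lambda^2k\tau^2/\kappa)^{\alpha-1}.$$

This tends to zero as $\kappa\to\infty$. So $\mathcal R_\alpha(\beta_0)\leqslant7\sigma^2$ for large $\kappa$, and (3.1) completes the proof. □

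**Remark 3.4** The conditions of [7] keep $\kappa(J)$ bounded. In that case, part (i) gives the classical inflation $\log p$, and its proof uses variable selection alone. The larger inflation appears once $\kappa$ exceeds $\log p$. For instance, $\rho=1$ in the proof of (ii) gives an inflation of order $\sqrt{k\log p}$ when $k\geqslant\log p$.

## 4. Comparison with permutation invariant penalties

The penalty in (2.13) depends on the geometry of the design. In this section, we show that a penalty that treats all variables alike cannot replace it. Consider any minimizer $\tilde\beta$ of

$$\|Y-\mathbf X\beta\|^2+\Omega(\beta), \tag{4.1}$$

where $\Omega:\mathbb R^p\to(-\infty,\infty]$ is invariant under permutations of the coordinates and $\Omega(\tilde\beta)<\infty$. The function $\Omega$ may be chosen after seeing $\mathbf X$, $Y$ and even $\beta_0$. This covers best subset selection, ridge regression, the Lasso, the elastic net, the SCAD, the MCP and the NPR estimator, with any tuning. For separable penalties, Zhang, Wainwright and Jordan [26] exhibited local minimizers that miss the $\ell_0$ rate. The next result concerns global minimizers and the ridge bound.

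**Theorem 4.1** *Assume* (A2). *Let $p=k+k^5$ and $n\geqslant p+2$. There are a standardized design, a vector $\beta_0$ with $k$ equal nonzero coefficients, and $\lambda_2>0$, such that the true variables have pairwise correlation $1/2$ and*

$$n\lambda_2\|\beta_0\|^2+\sigma^2\mathrm{tr}(H^2)\leqslant3\sigma^2.$$

*The ridge sieve estimator therefore has $E\|\mathbf X(\hat\beta-\beta_0)\|^2\leqslant C\sigma^2\log^2p$. However, with probability tending to one as $k\to\infty$, every minimizer of every criterion* (4.1) *satisfies*

$$\|\mathbf X(\tilde\beta-\beta_0)\|^2>\frac{\sigma^2k^{1/4}}{16}.$$

**Proof** By scaling, take $\sigma=1$, and put $\gamma=k^{1/4}$. Let $e_1,\ldots,e_p$ be orthonormal. Let $z$ and $z'$ be unit vectors orthogonal to them, with $\|z-z'\|^2=1/\gamma$. Define

$$X_j=z+e_j,\ \ \beta_{0j}=\gamma/k\quad(j\leqslant k),\qquad X_j=z'+e_j,\ \ \beta_{0j}=0\quad(j>k).$$

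The matrix $\mathbf X_J^T\mathbf X_J$ has one eigenvalue $k+1$, and its other eigenvalues equal 1. With $n\lambda_2=\sqrt k$, we have $n\lambda_2\|\beta_0\|^2=1$ and $\mathrm{tr}(H^2)\leqslant2$. The bound for $\hat\beta$ follows from Corollary 2.5.

Write $\epsilon_j=e_j^T\varepsilon$ and $t=2\sqrt{\log k}$. With probability tending to one,

$$\max_{j\leqslant k}\epsilon_j\leqslant t,\qquad \#\{l>k:\epsilon_l\geqslant t+2\}\geqslant k^2,\qquad |\varepsilon^T(z'-z)|\leqslant\frac14 .$$

For the second assertion, note that the count is binomial with mean $k^{3-o(1)}$. We work on this event, with $k$ large.

Put $S_1=\sum_{j\leqslant k}\tilde\beta_j$ and $S_2=\sum_{j>k}\tilde\beta_j$. The loss is

$$\mathcal E=\|\mathbf X(\tilde\beta-\beta_0)\|^2=\|(S_1-\gamma)z+S_2z'\|^2+\|\tilde\beta-\beta_0\|^2. \tag{4.2}$$

Suppose that $\mathcal E\leqslant\gamma/16$. By (4.2), there is an index $l>k$ with $\epsilon_l\geqslant t+2$ and $|\tilde\beta_l|\leqslant\sqrt{\mathcal E}/k$.

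We claim that $\tilde\beta_j\leqslant\tilde\beta_l$ for all $j\leqslant k$. Otherwise $d=\tilde\beta_j-\tilde\beta_l>0$ for some $j\leqslant k$. Exchanging these two coefficients leaves $\Omega$ unchanged and adds $d(X_l-X_j)$ to the fit. Let $\tilde r=Y-\mathbf X\tilde\beta$. Minimality gives

$$\tilde r^T(X_l-X_j)\leqslant\frac d2\|X_l-X_j\|^2=d+\frac d{2\gamma}.$$

On the other hand,

$$\begin{aligned}\tilde r^T(X_l-X_j)&=\epsilon_l-\epsilon_j+d-\gamma/k+\tilde r^T(z'-z)\\&\geqslant2+d-\frac12-\frac14-\sqrt{\mathcal E/\gamma}\geqslant d+1 .\end{aligned}$$

So $d\geqslant2\gamma$. But (4.2) gives $d\leqslant\gamma/k+2\sqrt{\mathcal E}<2\gamma$. This proves the claim.

It follows that $S_1\leqslant\sqrt{\mathcal E}\leqslant\gamma/2$. The squared distance from $z$ to the line spanned by $z'$ is $\gamma^{-1}-\gamma^{-2}/4\geqslant3/(4\gamma)$. By (4.2),

$$\mathcal E\geqslant\frac{\gamma^2}4\cdot\frac3{4\gamma}=\frac{3\gamma}{16},$$

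which contradicts $\mathcal E\leqslant\gamma/16$. □

**Remark 4.2** The $\ell_0$ penalty is permutation invariant, and its minimizer satisfies (2.15) when only the models (a) are used. Theorem 4.1 therefore shows that (2.14) can improve on the $\ell_0$ oracle inequality by a polynomial factor. By Lemma 3.2, the same is true of the bound with $\mathrm{tr}(H)\log p$.

## 5. Discussion

We have shown that variable selection and ridge regression can be combined on every design. The price of not knowing the true variables is a multiple of the variance of the oracle ridge estimator, and the optimal multiple is of order $\log^2p$. The bias must be measured by the ridge penalty, since every stronger measure in the scale $\mathcal R_\alpha$ brings back the full price $k\log p$. Adding a ridge term to a nonconvex penalty does not achieve this combination.

The ridge sieve estimator requires an exhaustive search, so our results describe what is statistically possible and do not give a practical algorithm. They concern prediction at fixed design points with sub-Gaussian errors of known scale, and they do not assert recovery of the support. Two questions remain open. The first is whether the variance factor can be reduced to $\log p$ when the bias term is also multiplied by $\log p$, which Theorem 3.1 does not exclude. The second is for which designs (1.2) can be attained in polynomial time.
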